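# The Price of Learning in a Multi-Class Queue: Exact Regret Constants for the Bayes-Optimal and Whittle Index Policies under Overload

Claude

*Autonomous unpublished manuscript*

A single server works on $K$ classes of customers and learns their service rewards by Bayesian updating. Li, Peng and Wu (2025) derived the Whittle index for this problem and found numerically that the index policy is near-optimal. We determine how near it is when every class is unknown and the discount rate $\gamma$ tends to zero. We assume bounded exponential-family rewards and independent priors with positive continuous densities on compact intervals. If the total load is below one plus the smallest class load, the Whittle policy has bounded Bayesian regret. Above this threshold, provided no set of classes has load exactly one, the optimal regret is $(\Gamma+o(1))\log^2(1/\gamma)$ and the Whittle policy's regret is $(\Gamma+\Gamma'+o(1))\log^2(1/\gamma)$, with explicit constants. When the prior supports share an interior point, the limiting ratio of these regrets is one for two classes, is always below two, and comes arbitrarily close to two with three classes. Multiplying every queue length by $L$ before computing the index divides $\Gamma'$ by $L$, and ignoring queue lengths removes it.

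*Key words:* Queueing Scheduling, Bayesian Learning, Whittle Index, Bayesian Regret, Overload

## 1. Introduction

A clinic or advisory desk with more demand than capacity must leave some customers unserved. If it is still learning what each type of customer is worth, this choice also determines what it will learn. A class that is set aside produces no evidence, so a mistaken ranking can persist.

Li et al. (2025) model learning and scheduling jointly, as a multi-class queue with unknown reward parameters. They show that the Whittle index of a class is a Gittins index whose stopping time is confined to that class's busy period. A longer queue therefore encourages exploration. They prove that the index policy is optimal with one known and one unknown class, and support it by simulation when two classes are unknown. This leaves open how much reward must be given up in order to learn, and how much more the index policy gives up.

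We answer both questions to first order as $\gamma\to0$, for any number of unknown classes with bounded exponential-family rewards and regular priors (Assumption 1). Regret is measured against a manager who knows the parameters. There are three contributions.

First, we locate the load at which learning becomes expensive. It is $1+\rho_{\min}$, where $\rho_{\min}$ is the smallest class load. Below it, the Whittle policy has bounded regret. Above it, when no set of classes has load exactly one, we find the exact coefficient of $\log^2(1/\gamma)$ in the optimal regret. This coefficient is positive when the prior supports share an interior point.

Second, in the same regime we find the exact coefficient for the Whittle policy. The policy is not asymptotically optimal in general. With supports that share an interior point, its limiting regret ratio is less than two, and two cannot be improved. If all classes have the same load $r<1$, the ratio is
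$$1+(1-r)\left(\frac1r-\Big\lfloor\frac1r\Big\rfloor\right),$$
whatever the priors.

Finally, we identify the cause of the excess and remove it. The index looks ahead only to the time at which a class would empty if it had the server to itself. The class that receives the last unit of capacity never empties, and service it misses is never made up. Inflating the queue lengths in the index corrects this.

## 2. Literature Review

Our work draws on three streams: index policies, learning in queues, and Bayesian regret in bandit problems.

The first stream begins with Gittins (1979) and Whittle (1988). Weber and Weiss (1990) and Gast et al. (2020) give conditions for the Whittle policy to be optimal as the numbers of arms and servers grow together. Guha et al. (2010) obtain a constant fraction of the optimal reward with a modified index in a different restless model. We keep one server and a fixed set of classes, and we compare regrets. This is a finer comparison, because total reward is of order $1/\gamma$. The model and the index are those of Li et al. (2025).

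In the second stream, Krishnasamy et al. (2018) obtain constant regret for the empirical $c\mu$ rule in a stable queue. Their observation that work conservation supplies free samples also drives our Theorem 1. Zhong et al. (2024) obtain logarithmic regret in a model with abandonment. Lee and Vojnovic (2021) and Freund et al. (2023) study other costs of learning while scheduling. These papers analyze purpose-built algorithms. To our knowledge, the leading regret constant of the Bayes-optimal policy or of the Whittle policy has not been determined for a queue with unknown rewards.

In the third stream, Lai (1987), building on Lai and Robbins (1985), proved the log-squared law for the Bayes risk of classical bandits; see also Kaufmann (2018) and Ren and Zhang (2024). Our $\Gamma$ extends his constant to queues, and our general lower bound uses his change of measure. Comparison with a marginal arm appears in Anantharam et al. (1987). The finite-horizon index is due to Bradt et al. (1956). Approximations to it and to its discounted counterpart were developed by Chernoff and Ray (1965), Chang and Lai (1987), Burnetas and Katehakis (2003), and Lattimore (2016). Lattimore bounds how far the Gaussian index can fall below the true mean and obtains regret of optimal order, without the optimal constant. We compute the cumulative effect of this undershoot exactly. It is the source of $\Gamma'$.

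## 3. The Model

### 3.1 Scheduling Problem and Regret

There are $K\ge2$ classes. Class $k$ has Poisson arrivals at rate $\lambda_k>0$ and exponential service at rate $\mu_k$. Service is preemptive-resume, and in order of arrival within a class. Initial queue lengths are fixed. Write
$$\rho_k=\lambda_k/\mu_k,\qquad \rho(S)=\sum_{k\in S}\rho_k,\qquad \alpha_S=1-\rho(S),$$
and let $\rho$ be the total load.

A class-$k$ completion yields a reward $R_k$. Given the parameters, rewards are independent, and identically distributed within a class. Parameters and rewards are independent of arrivals and service requirements. The *reward rate* $\theta_k$ is the unknown mean of $X_k=\mu_kR_k$.

**Assumption 1.** *The law of $X_k$ belongs to a nondegenerate one-parameter natural exponential family with bounded support in $[0,\infty)$, with mean $\theta_k$ and variance $\sigma_k^2(\theta_k)$. The $\theta_k$ are independent. The prior density $f_k$ is continuous and positive on a compact interval $I_k=[a_k,b_k]$ inside the open range of means, and zero elsewhere.*

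For example, rewards may take two values, with a uniform or truncated beta prior on the probability of the higher one.

A policy uses the observed history and may idle or randomize. Let $\theta(t)$ be the reward rate of the class in service, with $\theta(t)=0$ when the server idles. The expected discounted reward is
$$V^\pi=\mathbb E\int_0^\infty e^{-\gamma t}\theta(t)\,dt .$$
With known parameters, priority in decreasing order of $\theta_k$ is optimal, since it maximizes the cumulative time given to the best $i$ classes for every $i$. Let $V^\circ$ be its value, averaged over the prior. Define
$$\operatorname{Reg}(\pi)=V^\circ-V^\pi,\qquad \operatorname{Reg}^*=\inf_\pi\operatorname{Reg}(\pi).$$

Throughout, $T=1/\gamma$ and $\ell=\log T$. Limits are taken as $\gamma\to0$ with everything else fixed. Positive constants $c,C$ do not depend on $\gamma$ and may change from line to line.

### 3.2 Index Policies

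Fix a uniformization rate $\Lambda\ge\max_k\mu_k+\sum_k\lambda_k$ and put $\beta=\Lambda/(\Lambda+\gamma)$. Let $B_k(q)$ be the number of periods needed to empty class $k$ from length $q$ when it is served continuously. For a belief $\chi$, define
$$v_k(q,\chi)=\sup_{1\le\tau\le B_k(q)}\frac{\mathbb E_\chi\sum_{t<\tau}\beta^t\theta_k}{\mathbb E_\chi\sum_{t<\tau}\beta^t},\tag{1}$$
where $\tau$ is a stopping time. Up to the common factor $\beta/\Lambda$, this is the Whittle index of Li et al. (2025, equation (13)). We set $B_k(\infty)=\infty$.

**Definition 1.** *For $L\in\{1,2,\dots,\infty\}$, policy $\pi_L$ serves a nonempty class with the largest $v_k(Lq_k,\chi_k)$, breaking ties arbitrarily.*

Thus $\pi_1$ is the Whittle policy, and $\pi_\infty$ ranks the nonempty classes by their ordinary Gittins indices.

## 4. Regret of the Optimal and Index Policies

Section 4.1 studies one class. Sections 4.2 and 4.3 treat the two load regimes. All proofs are in the appendix.

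### 4.1 The Index of a Single Class

Fix a class $k$ and drop its subscript, except in $\rho_k$. After $n$ observations, let $\bar X_n$ be the sample mean, $\hat\theta_n$ its projection on $I$, and $m_n$ the posterior mean. Let $\chi_n$, $\mathbb P_n$ and $\mathbb E_n$ refer to the posterior. Let $d(x,y)$ be the Kullback–Leibler divergence between the laws with means $x$ and $y$. The finite-horizon index is
$$G_n(H)=\sup_{1\le\tau\le H\vee1}\frac{\mathbb E_n[\theta\tau]}{\mathbb E_n[\tau]},$$
where $\tau$ counts further observations. It is nondecreasing in $H$, and $m_n=G_n(1)\le G_n(H)\le b$.

Let $D_i$ be the period of the $i$th completion in a busy period started with $q$ customers, with $D_i=\infty$ if there is none. Put $p_i(q)=\mathbb E\beta^{D_i}$ and $h(q)=\sum_ip_i(q)$. Both are nondecreasing in $q$. The first lemma converts queue length into a horizon.

**Lemma 1.**

*(i) For $q,H\ge1$,*
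$$G_n(h(q))\le v(q,\chi_n)\le G_n(H)+C\sum_{i>H}p_i(q).$$

*(ii) We have $h(q)\ge c(q\wedge T)$. For each $M<1/(1-\rho_k)^+$ there is $\delta>0$ such that $h(q)\ge Mq$ whenever $1/\delta\le q\le\delta T$.*

*(iii) For small $\gamma$ and all $q\le\infty$, $\sum_{i>T\ell^2}p_i(q)\le T^{-10}$. If $\rho_k<1$ and $M>1/(1-\rho_k)$, then $\sum_{i>Mq}p_i(q)\le C_Me^{-c_Mq}$.*

The next estimates are coarse, uniform versions of the index approximations cited in Section 2.

**Lemma 2.** *Let $H\ge1$ and $u\in I$.*

*(i) For $n\ge1$, $G_n(H)\le m_n+C\sqrt H/n$.*

*(ii) For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $G_n(H)\le u$ whenever $n\ge1$, $u>\hat\theta_n$ and*
$$n\,d(\hat\theta_n,u)\ge\log\big(1+H(u-\hat\theta_n)^2\big)+\varepsilon\log H+C_\varepsilon .$$

*(iii) If $G_n(H)\le u$, then $\mathbb E_n[(\theta-u)\mathbf 1\{\theta\ge u+\delta\}]\le C/(\delta H)$ for all $\delta>0$.*

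*(iv) Suppose $G_n(H)\le u\le b-\kappa$ with $\kappa>0$. If $n=0$, then $H\le C_\kappa$. If $n\ge1$, then $n(u-\bar X_n)_+^2\ge c\log(H/n)-C_\kappa$.*

Now compare the class with a known rate $u$. After $n$ free observations, the least expected loss over $H$ further decisions is
$$\Psi_n(H,u)=\min_{0\le\tau\le H}\mathbb E\big[(u-\theta)^+\tau+(\theta-u)^+(H-\tau)\big].$$
Put $\varphi(u)=f(u)\sigma^2(u)/2$. Lemma 3 is the one-armed form of Lai's law that we need.

**Lemma 3.**

*(i) Fix $u\in(a,b)$ and $u'>u$. Suppose that possibly randomized stopping times $\tau=\tau(H)$ satisfy*
$$\mathbb E[(\theta-u)\mathbf 1\{u<\theta<u',\ \tau<H\}]\le(\log H)^5/H.$$
*Then, as $H\to\infty$,*
$$\mathbb E\Big[(u-\theta)^+\min\Big\{\tau,\frac{\log^2H}{(u-\theta)^2}\Big\}\Big]\ge(\varphi(u)-o(1))\log^2H .$$

*(ii) The ratio $\Psi_0(H,u)/\log^2H$ is bounded over $H\ge2$ and $u\in I$. It tends to $\varphi(u)$ as $H\to\infty$ for $u\in(a,b)$.*

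*(iii) For $n\ge1$ and $H\ge2$, $\Psi_n(H,u)\le C\log H+C\log^2(2+H\log H/n)$.*

The central quantity is the *undershoot* of the index. Define it, and the associated passage time, by
$$U(H)=\sup_{n\ge0}\big(\theta-G_n(H)\big)^+,\qquad n(H,u)=\inf\{n:G_n(H)\le u\}.$$
For a function or event $F$ of $H$, $u$, $\theta$ and the rewards, define
$$\nu_T[F]=\frac1{\ell^2}\sum_{1\le H\le T}\int_I\mathbb E\big[(\theta-u)^+\mathbf 1\{n(H,u)<\infty\}F\big]\,du .$$
This measure weights each mistaken rejection of the class by its cost.

**Lemma 4.**

*(i) For each $\kappa>0$, the laws of $\sqrt H\,U(H)$ given $\theta=x$ are tight over $H\ge1$ and $x\in[a,b-\kappa]$.*

*(ii) If $g$ is bounded and measurable on $\{(x,u):u\le x\}$ and continuous at $(x,x)$ for almost every $x$, then*
$$\nu_T[g(\theta,u)]\to\int_I g(x,x)\varphi(x)\,dx.$$

*(iii) Both $\sup_{H\le T}H\,\mathbb EU(H)^2$ and $\sum_{H\le T}\mathbb EU(H)^3$ are $o(\ell^2)$.*

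*(iv) For $\delta\in(0,1/2)$, with $C$ independent of $\delta$,*
$$\limsup\ \nu_T\big[\,n(H,u)>HT^{-\delta}\ \text{ or }\ (\theta-u)^2\ell^2\,n(H,u)<1\,\big]\le C\delta .$$

The same function $\varphi$ appears in Lemmas 3 and 4. Summed over a growing horizon, mistaken rejections cost as much as exploration does. This equality leads to the factor two.

### 4.2 Systems in Which No Class Can Be Starved

If $\rho<1+\rho_{\min}$, no $K-1$ classes can fill the server. Every nonidling policy then samples every class at a linear rate, even when $\rho\ge1$.

**Theorem 1.** *Under Assumption 1, if $\rho<1+\rho_{\min}$ and $L<\infty$, then $\operatorname{Reg}(\pi_L)=O(1)$.*

### 4.3 Systems with Starvation

For distinct classes $j,k$ and a set $S$ containing neither, let
$$\omega_{jkS}=\frac1{2\mu_j}\int\sigma_j^2(x)f_j(x)f_k(x)\prod_{i\in S}\mathbb P(\theta_i>x)\prod_{i\notin S\cup\{j,k\}}\mathbb P(\theta_i<x)\,dx .$$
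This weight measures near-ties between $j$ and $k$ when exactly the classes in $S$ rank above them. Summing over all such ordered triples, define
$$\Gamma=\sum_{0<\alpha_S<\rho_k}\omega_{jkS},\qquad
\Gamma'=\sum_{0<\alpha_S<\rho_j\wedge\rho_k}\frac{\alpha_S(1-\rho_j)^+}{\rho_j}\,\omega_{jkS}.\tag{2}$$

**Theorem 2.** *Suppose that Assumption 1 holds, $\rho>1+\rho_{\min}$, and $\rho(S)\ne1$ for every $S$. Then*
$$\operatorname{Reg}^*=(\Gamma+o(1))\log^2(1/\gamma),$$
*and, for each $L\in\{1,2,\dots,\infty\}$,*
$$\operatorname{Reg}(\pi_L)=\Big(\Gamma+\frac{\Gamma'}L+o(1)\Big)\log^2(1/\gamma).$$

To interpret $\Gamma'$, suppose that $j$ deserves the residual capacity $\alpha_S$, but early observations favor $k$. While $j$ is set aside, its queue grows like $\lambda_jt$. Its index therefore looks ahead about $L\lambda_jt/(1-\rho_j)$ services. Until this horizon is long enough to prompt another trial, the residual capacity goes to $k$. Lemma 4(ii) evaluates the accumulated loss.

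**Corollary 1.** *Under the hypotheses of Theorem 2, suppose also that the intervals $I_k$ share an interior point. Then $\Gamma>0$ and*
$$\lim_{\gamma\to0}\frac{\operatorname{Reg}(\pi_1)}{\operatorname{Reg}^*}=1+\frac{\Gamma'}{\Gamma}<2,\qquad \lim_{\gamma\to0}\frac{\operatorname{Reg}(\pi_\infty)}{\operatorname{Reg}^*}=1 .$$
*The first limit is $1$ if $K=2$. It is $1+(1-r)(1/r-\lfloor1/r\rfloor)$ if every class has load $r<1$. Its supremum over instances with $K=3$ is $2$.*

## 5. Numerical Examples

The table evaluates the equal-load formula of Corollary 1. The entries are limits, not simulation results.

| Classes | Load per class | Total load | Limiting regret ratio of $\pi_1$ |
|---|---|---|---|
| 3 | 0.600 | 1.800 | 1.267 |
| 3 | 0.510 | 1.530 | 1.471 |
| 5 | 0.260 | 1.300 | 1.626 |
| 11 | 0.101 | 1.111 | 1.810 |

With many classes, a modest overload can produce a large ratio. Experiments with two classes, such as those of Li et al. (2025), cannot show this effect, because $\Gamma'=0$ when $K=2$.

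## 6. Conclusion

Under Assumption 1 and away from critical loads, the Whittle policy has either bounded regret or the log-squared asymptotics of Theorem 2. In the latter regime, its first-order excess over the optimum comes from using a class's own busy period as its horizon.

Our results are asymptotic and give no rate of convergence. Theorem 2 does not cover sets of classes with load exactly one. Neither theorem covers discrete priors, including the two-point prior in the experiments of Li et al. (2025). Exact constants in the regime of Theorem 1 also remain to be found.

## Online Appendix: Proofs

### Posterior Estimates

The log-likelihood has derivative $n(\bar X_n-x)/\sigma^2(x)$, and $d(x,y)=\int_x^y(z-x)\sigma^{-2}(z)\,dz$. Both $f$ and $\sigma^2$ are bounded above and away from zero on $I$. Hence $d(x,y)\asymp(y-x)^2$, and $d(x,y)\sim(y-x)^2/(2\sigma^2(x))$ uniformly as $y-x\to0$. Also,
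$$d(x,y)\ge d(x,u)+c(y-u)^2\qquad(x\le u\le y).\tag{3}$$
For $n\ge1$,
$$\mathbb P_n(\theta>u)\le Ce^{-nd(\hat\theta_n,u)}\qquad(\hat\theta_n\le u\le b),\tag{4}$$
$$\mathbb P_n\Big(\theta\ge u+\frac{\kappa}{2\sqrt n}\Big)\ge c_\kappa e^{-Cn(u-\bar X_n)_+^2}\qquad(a\le u\le b-\kappa).\tag{5}$$

To verify these, note that the posterior is stochastically increasing in $\bar X_n$. For (4) we may therefore take $\bar X_n\in I$. The likelihood is then proportional to $e^{-nd(\hat\theta_n,x)}$, whose integral is of order $n^{-1/2}$, and (3) applies. The lower tail is bounded in the same way.

For (5) we may take $\bar X_n\le u$. The likelihood divided by its maximum on $I$ lies between $e^{-Cn(x-\bar X_n)^2}$ and $e^{-cn(x-\hat\theta_n)^2}$. Integrate over $x-u\in[\kappa/(2\sqrt n),\kappa/\sqrt n]$.

Put $\xi(s)=\sup_{n\ge s}|m_n-\theta|$. The tail bounds and Doob's inequality for the reverse martingale $\bar X_n$ give
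$$\mathbb E_n(\theta-\hat\theta_n)^2\le C/n,\qquad \mathbb E[\xi(s)^2\mid\theta]\le C/(s+1).\tag{6}$$

### Proof of Lemma 1

(i) Let $\tilde\mu=\mu/\Lambda$. For $\tau$ as in (1), let $N$ count the completions in periods $0,\dots,\tau-1$. Each such period has a completion with probability $\tilde\mu$, independently of the past and of $\theta$. Thus
$$\tilde\mu\,\mathbb E_n\sum_{t<\tau}\beta^t(\theta-u)=\mathbb E_n\sum_{i\le N}\beta^{D_i}(\theta-u).\tag{7}$$

For the upper bound, take $u=G_n(H)$ and condition on the queue path. Then $N$ is a stopping time for the rewards. Since $\beta^{D_i}$ is nonincreasing, $\sum_{i\le N\wedge H}\beta^{D_i}$ is a nonnegative combination of the variables $N\wedge r$, $r\le H$. Each satisfies $\mathbb E_n[(\theta-u)(N\wedge r)]\le0$. The remaining terms in (7) contribute at most $b\sum_{i>H}p_i(q)$. The denominator in (1) is at least one, which proves the bound.

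For the lower bound, $\tau=1$ gives $v\ge m_n$. So suppose $H=\lfloor h(q)\rfloor\ge1$, and let $\tau'$ attain $u=G_n(H)$. Put $g_i=\mathbb E_n[(\theta-u)\mathbf 1\{\tau'\ge i\}]$. An optimal rule stops before $H$ only when the posterior mean is at most $u$, so $g_1\le\dots\le g_H$. These numbers sum to zero, so $g_H\ge0$.

In the queue, stop at completion $\tau'$ if $\tau'<H$, and at the end of the busy period in any case. Then (7) equals
$$\sum_ip_i\,g_{i\wedge H}=-\sum_{i\le H}(1-p_i)g_i+g_H\sum_{i>H}p_i\ge g_H\,(h(q)-H)\ge0 .$$

(ii) For $i\le q\wedge T$, Jensen's inequality gives $p_i\ge\beta^{i/\tilde\mu}\ge c$. Next, fix $M<M'<1/(1-\rho_k)^+$. By the law of large numbers, the busy period has at least $M'q$ completions with probability tending to one as $q\to\infty$. Moreover, $p_i\ge\mathbb P(D_i<\infty)-(1-\beta)i/\tilde\mu$. Sum over $i\le M'q$.

(iii) The first claim follows from $p_i\le\beta^{i-1}$. For the second, $D_i<\infty$ requires at least $i-q$ arrivals during the first $i-1$ services. For $i>Mq$, a Chernoff bound makes this probability at most $C_Me^{-c_Mi}$. □

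### Proof of Lemma 2

We may take $H$ to be an integer.

(i) The density of one observation is bounded below and Lipschitz in $\theta\in I$, uniformly in the observation. Bayes' formula and (6) give $|m_{i+1}-m_i|\le C\operatorname{Var}_i(\theta)\le C/i$. By Cauchy–Schwarz and orthogonality of martingale increments,
$$\mathbb E_n[(\theta-m_n)\tau]=\mathbb E_n[(m_{n+\tau}-m_n)\tau]\le\big(C\,\mathbb E_n\tau/n^2\big)^{1/2}\big(H\,\mathbb E_n\tau\big)^{1/2}.$$

(ii) Fix $1\le\tau\le H$ and let $g(x)=\mathbb E_x\tau$, where the subscript denotes the true mean. For $x\ne y$ in $I$, let $r=\lfloor(x-y)^{-2}\rfloor$. Bounded support makes the second derivative of the log-partition function bounded. The likelihood ratio $d\mathbb P_x/d\mathbb P_y$ of $r$ observations therefore has $(1/\varepsilon)$th moment at most $C_\varepsilon$ under $\mathbb P_y$. Hölder's inequality gives
$$\mathbb P_x(\tau>i)\le C_\varepsilon\mathbb P_y(\tau>i)^{1-\varepsilon}\qquad(i\le r).$$
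Since $\mathbb P_x(\tau>i)$ is nonincreasing in $i$ and $g(y)\ge1$,
$$g(x)\le\Big(1+\frac H{r+1}\Big)\sum_{i\le r}\mathbb P_x(\tau>i)\le C_\varepsilon H^\varepsilon\big(1+H(x-y)^2\big)g(y).$$

Put $z=u-\hat\theta_n$, and let $g_0$ be the infimum of $g(y)$ over $y\in I$ with $|y-\hat\theta_n|\le z/2$. The hypothesis makes $nz^2$ large, so this set has posterior probability at least $1/2$. Hence $\mathbb E_n[(u-\theta)^+\tau]\ge zg_0/4$.

By (3) and (4), $\mathbb P_n(\theta>u+s)\le Ce^{-nd(\hat\theta_n,u)-cns^2}$ for $s\ge0$. Consequently,
$$\mathbb E_n[(\theta-u)^+\tau]\le C_\varepsilon H^\varepsilon g_0\,z\,(1+Hz^2)\,e^{-nd(\hat\theta_n,u)}.$$
This is at most $zg_0/4$ when the constant in the hypothesis is large enough.

(iii) Assume $\delta\le b-a$, since the claim is otherwise trivial. Stop at $H$, or earlier if the sum of the new values $X-u$ falls below $-M/\delta$. For a large constant $M$, Hoeffding's supermartingale shows that this rule reaches $H$ with probability at least $1/2$ whenever $\theta\ge u+\delta$. For $\theta<u$, Wald's identity gives $(u-\theta)\mathbb E_\theta\tau\le M/\delta+C$. Now use $\mathbb E_n[(\theta-u)\tau]\le0$.

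(iv) For $n\ge1$, combine (iii) at $\delta=\kappa/(2\sqrt n)$ with (5). For $n=0$, use (iii) at $\delta=\kappa/2$. □

### Proof of Lemma 3

(i) Fix a small $\varepsilon>0$ and let $z\in[H^{-1/2+\varepsilon},H^{-\varepsilon}]$. By hypothesis, some $x\in[u+\varepsilon z,u+2\varepsilon z]$ satisfies
$$\mathbb P_x(\tau<H)\le C_\varepsilon(\log H)^5/(Hz^2).$$
Put $y=u-z$ and $N=\lfloor(1-2\varepsilon)\log(Hz^2)/d(y,x)\rfloor$. For large $H$, we have $N<H$ and $N\le\log^2H/z^2$.

Under $\mathbb P_y$, the log-likelihood ratio of $y$ to $x$ on $N$ observations has mean at most $(1-2\varepsilon)\log(Hz^2)$ and variance $O(\log H)$. Therefore, uniformly in $z$,
$$\mathbb P_y(\tau\le N)\le(Hz^2)^{1-\varepsilon}\,\mathbb P_x(\tau<H)+o(1)=o(1).$$
Integrate $f(u-z)zN$ over $z$. Since
$$\int_{H^{-1/2}}^1\log(Hz^2)\,\frac{dz}z=\frac14\log^2H,\tag{8}$$
the integral is at least $(1-O(\varepsilon)-o(1))\varphi(u)\log^2H$. Let $\varepsilon\downarrow0$.

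(ii) and (iii). Use the grid $N_0=n\vee1$, $N_{i+1}=\lceil(1+\varepsilon)N_i\rceil$ of total sample sizes. Stop at the horizon, or at the first grid point $N$ with
$$\hat\theta_N<u,\qquad N\,d(\hat\theta_N,u)\ge\log^+(H/N).$$
If $\theta=u+z$ with $z>0$, Chernoff's bound and (3) show that the test is met at $N$ with probability at most $(N/H)e^{-cNz^2}$. After integration against $Hz\,dz$, each grid point costs at most $C$. The total is $O_\varepsilon(\log H)$.

If $\theta=u-z$, the last $N$ with $|\hat\theta_N-\theta|>\varepsilon z$ has mean at most $C_\varepsilon/z^2$. Also $\log^+(H/N)\le\log^+(Hz^2)$ for $N\ge z^{-2}$. The expected number of paid observations is thus at most
$$\frac{(1+\varepsilon)\log^+(Hz^2)}{d(u-(1-\varepsilon)z,\,u)}+\frac{C_\varepsilon}{z^2}.$$
The range $z\le H^{-1/2}$ costs $O(1)$. Integrating over the rest gives the uniform bound in (ii) and, by (8), the upper limit. For the lower limit, apply (i) at horizon $\lfloor H/2\rfloor$ to an optimal rule. Its hypothesis holds by the upper bound just proved.

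For (iii), fix $\varepsilon=1/2$. If $\theta=u-z$ with $z\ge C\sqrt{\log H/n}$, the rule stops at $N_0=n$ except with probability at most $1/H$. So it suffices to integrate the preceding bound up to this value of $z$. □

### Proof of Lemma 4

(i) Since $U$ is bounded, we may assume $H>C_\kappa$. Given $\theta=x$, the event $U(H)>y/\sqrt H$ requires either $\xi(H/y)>y/\sqrt H$, or $G_n(H)\le x$ for some $1\le n\le H/y$. The first event has probability at most $C/y$ by (6). For the second, use Lemma 2(iv) and Hoeffding's maximal inequality. A dyadic block $N\le n<2N$ contributes at most $C_\kappa(N/H)^c$, and these bounds sum to at most $C_\kappa y^{-c}$.

(ii) By backward induction, an optimal rule for $\Psi_n(H,u)$ is
$$\tau_H=\min\{i<H:G_{n+i}(H-i)\le u\},$$
with $\tau_H=H$ if there is no such $i$. Put
$$e_H=\mathbb E\big[(\theta-u)^+\mathbf 1\{\tau_H<H\}+(u-\theta)^+\mathbf 1\{\tau_H=H\}\big].$$
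Use the rule $\tau_H+\mathbf 1\{\tau_H=H\}$ at horizon $H+1$, and the rule $\tau_H\wedge(H-1)$ at horizon $H-1$. This gives the key inequalities
$$\Psi_n(H+1,u)-\Psi_n(H,u)\le e_H\le\Psi_n(H,u)-\Psi_n(H-1,u).\tag{9}$$

Take $n=0$. Then $\sum_{H\le T}e_H=\Psi_0(\lfloor T\rfloor,u)+O(1)$. If $\tau_H=H$, then $m_{H-1}>u$. Hence the second term of $e_H$, integrated over $u$, is at most $\mathbb E\xi(H-1)^2=O(1/H)$. On $\{\theta>u\}$, we also have
$$\{n(H,u)<\infty\}\subset\{\tau_H<H\}\cup\{\theta-u\le\xi(H)\},$$
$$\{\tau_H<H\}\subset\{n((1-\varepsilon)H,u)<\infty\}\cup\{\theta-u\le\xi(\varepsilon H)\}.$$
After weighting by $\theta-u$, integrating and summing, the events involving $\xi$ contribute $O_\varepsilon(\ell)$. By monotonicity, replacing $H$ by $(1-\varepsilon)H$ increases a sum by at most a factor $(1-\varepsilon)^{-1}$ and an additive constant.

Lemma 3(ii) and $\varepsilon\downarrow0$ now give $\nu_T[u\in E]\to\int_E\varphi$ for every Borel set $E\subset I$. Lemma 2(iii), applied at the stopping time $n(H,u)$, gives $\nu_T[\theta\ge u+\delta]=O(1/(\delta\ell))$. The $(\theta,u)$-marginal of $\nu_T$ therefore converges weakly to the measure $\varphi(x)\,dx$ on the diagonal. This proves (ii).

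(iii) We have $\ell^2\nu_T[1]=\frac12\sum_{H\le T}\mathbb EU(H)^2$ and $\ell^2\nu_T[\theta-u]=\frac13\sum_{H\le T}\mathbb EU(H)^3$. The second claim follows from (ii). Part (ii) also gives $\sum_{H/2<i\le H}\mathbb EU(i)^2=o(\log^2H)$. Since $U$ is nonincreasing, the first claim follows.

(iv) Consider first $n(H,u)>HT^{-\delta}$. The horizons $H\le T^\delta$ have mass $O(\delta^2)$ by (ii). Split the others into blocks $T^{i\delta}<H\le T^{(i+1)\delta}$, $i\ge1$, and put $n_i=\lfloor T^{(i-1)\delta}\rfloor$.

If $n_i\le n(H,u)<n_i+H$, the optimal rule with $n_i$ free observations stops before $H$. By (9) and Lemma 3(iii), this event has mass at most $C\delta^2$ in each block, for large $T$. If instead $H\le n(H,u)<\infty$, then $\theta-u\le\xi(H)$, which has total mass $O(1/\ell)$. There are at most $1/\delta$ blocks, so the first event in (iv) has mass at most $C\delta+o(1)$.

For the second event, we may now assume $n=n(H,u)\le T$. The range $u>b-\kappa$ has limiting mass $O(\kappa)$. Outside it, $n=0$ has vanishing mass by Lemma 2(iv). We may also assume $|\bar X_i-\theta|\le C\sqrt{\ell/i}$ for all $i\le T$, since this fails with probability $O(T^{-10})$.

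Then $0<\theta-u<1/(\ell\sqrt n)$ implies $|\bar X_n-u|\le C\sqrt{\ell/n}$, an event determined by the first $n$ rewards. On this event, the posterior density varies by a bounded factor over $[u,u+(n\ell)^{-1/2}]$. Hence
$$\mathbb E_n\big[(\theta-u)^+\mathbf 1\{\theta-u<1/(\ell\sqrt n)\}\big]\le(C/\ell)\,\mathbb E_n(\theta-u)^+ .$$
The resulting mass is $O(1/\ell)$. Let $\kappa\downarrow0$. □

### Notation for the Queue

For class $k$, let $A_k(t)$ and $Y_k(t)$ be the number of customers and the work that have arrived by time $t$, including the initial queue. Let $J_k(t)$ be the service time received and $N_k(t)$ the number of completions. Put $Q_k=A_k-N_k$ and $W_k=Y_k-J_k$. A set as a subscript denotes a sum. Write $v_k(t)$ for the index used by $\pi_L$.

Order the reward rates as $\theta_{(1)}>\dots>\theta_{(K)}$, and let $S_i$ contain the best $i$ classes. Put $\Delta_{jk}=\theta_j-\theta_k$. A *$(j,k)$-inversion* occurs when $\Delta_{jk}>0$, class $j$ is nonempty, and class $k$ is served.

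Let $i,j,k$ be distinct, and let $Z\ge0$ depend only on $\theta_j$ and the rewards of class $j$. Independence and boundedness of the prior densities give
$$\mathbb E[\Delta_{jk}\mathbf 1\{0<\Delta_{jk}\le Z\}]\le C\,\mathbb EZ^2,\qquad
\mathbb E[\Delta_{jk}\mathbf 1\{\Delta_{jk},\Delta_{ji}\in(0,Z]\}]\le C\,\mathbb EZ^3.\tag{10}$$
The first bound also holds if $Z$ depends only on class $k$.

For $\alpha_S>0$, let $O_S(s,t)$ be the time in $[s,t]$ during which $S$ is nonempty but not served. Looking back to the last time $S$ was empty gives
$$W_S(t)\le M_S(t)+\sup_{s\le t}\Big[O_S(s,t)-\tfrac23\alpha_S(t-s)\Big],\tag{11}$$
where
$$M_S(t)=W_S(0)+\sup_{s\le t}\big[Y_S(t)-Y_S(s)-(\rho(S)+\alpha_S/3)(t-s)\big].$$
The last supremum is the workload of a stable queue. Thus $M_S(t)$ has bounded mean, and it is independent of the parameters. Let $\delta_0$ be the smallest positive value of $\alpha_S/3$. For any set of times $E$,
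$$\sup_{s\le t}\big[\,|E\cap[s,t]|-\delta_0(t-s)\big]\le|E\cap[\delta_0t,t]|.\tag{12}$$

### Proof of Theorem 1

All nonidling policies have the same total workload. Summation by parts therefore gives
$$\operatorname{Reg}(\pi_L)\le\gamma\int_0^\infty e^{-\gamma t}\,\mathbb E\sum_{i<K}(\theta_{(i)}-\theta_{(i+1)})W_{S_i}(t)\,dt .$$
It suffices to bound the expectation uniformly for $t\ge1$. Every proper subset of classes has load below one.

For small $\delta>0$, with probability at least $1-Ce^{-ct}$, every class satisfies $A_k(t)\le Ct$ and $N_k(\delta_0t)\ge\delta t$. To see the latter, discard exponentially unlikely deviations of the arrival and service processes. If $N_k(\delta_0t)<\delta t$, class $k$ is nonempty throughout $[2\delta t/\lambda_k,\delta_0t]$ but receives at most $2\delta t/\mu_k$ service. For small $\delta$, the other classes bring too little work to fill the rest of this interval. This contradicts nonidling.

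On this event, Lemma 1(i),(iii) and Lemma 2(i) show that every nonempty class satisfies
$$|v_k(s)-\theta_k|\le\xi_k(\delta t)+C/\sqrt t\qquad(\delta_0t\le s\le t).$$
A $(j,k)$-inversion in this interval requires $\Delta_{jk}\le\xi_j(\delta t)+\xi_k(\delta t)+C/\sqrt t$. By (6) and (10), the expectation of $\Delta_{jk}$ times the indicator of this inequality is $O(1/t)$.

If $j\in S_i$ and $k\notin S_i$, then $\theta_{(i)}-\theta_{(i+1)}\le\Delta_{jk}$. Equations (11) and (12) now bound the expectation by $C+t\cdot O(1/t)$. The exceptional event contributes $O(1)$ by Cauchy–Schwarz. □

### Proof of Theorem 2

**Part A: Decomposition and typical paths.** Call a class *marginal* if it is the first, in decreasing order of reward rate, at which the cumulative load exceeds one. Let $w$ be its reward rate. Define
$$\Phi(t)=\int_0^t(w-\theta(s))^+ds+\sum_j(\theta_j-w)^+W_j(t).$$
Then $\int_0^t\theta(s)\,ds=wt+\sum_j(\theta_j-w)^+Y_j(t)-\Phi(t)$, and on the right only $\Phi$ depends on the policy.

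Under the informed priority rule, $\mathbb E\Phi(t)$ is bounded. Its second term is controlled by (11). Its first term grows only when an overloaded set is empty, which at time $s$ has exponentially small probability. Hence, uniformly over policies,
$$\operatorname{Reg}(\pi)=\gamma\int_0^\infty e^{-\gamma t}\,\mathbb E\Phi(t)\,dt+O(1)=\mathcal A+\mathcal B+O(1),\tag{13}$$
where
$$\mathcal A=\mathbb E\int_0^\infty e^{-\gamma s}(w-\theta(s))^+ds,\qquad
\mathcal B=\gamma\,\mathbb E\int_0^\infty e^{-\gamma t}\sum_j(\theta_j-w)^+W_j(t)\,dt .$$

Write $N_k(t)=\Pi_k(J_k(t))$, where $\Pi_k$ is the Poisson process generated by the service requirements. Let $\mathcal Q(t_0)$ be the event that, for all $k$ and $t\ge t_0$, each of
$$|A_k(t)-\lambda_kt|,\qquad|Y_k(t)-\rho_kt|,\qquad\sup_{s\le t}|\Pi_k(s)-\mu_ks|$$
is at most $\ell^{-1/8}t$. Let $\mathcal E$ be the event that $\mathcal Q(\ell^{3/2})$ holds and that, for all $k$ and $1\le n\le T^2$:

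- $|\bar X_{k,n}-\theta_k|\le C\sqrt{\ell/n}$;
- the first $n$ service requirements of class $k$ total at most $C(n+\ell)$.

Chernoff bounds give $\mathbb P(\mathcal Q(\sqrt\ell))\to1$ and $\mathbb P(\mathcal E^c\mid\theta_1,\dots,\theta_K)=O(T^{-10})$. The event $\mathcal E^c$ and the times beyond $T\ell^2$ contribute $o(1)$ to (13).

For a small constant $c_0$, define the nonincreasing process
$$Z_j(s)=\max\{U_j(c_0(s\wedge T)),\ \xi_j(c_0s)\}.$$
We use two facts about $\pi_L$.

**(F1)** *On $\mathcal Q(t_0)$, if class $j$ is nonempty at time $t\ge s\ge t_0$, then $v_j(t)\ge\theta_j-Z_j(s)$.*

Indeed, either $Q_j(t)$ or $N_j(t)$ is at least $\lambda_js/4$. Apply Lemma 1(i),(ii).

**(F2)** *On $\mathcal E$, the time in $[0,T\ell^2]$ during which class $k$ is served with index at least $\theta_k+z$ is at most $C\ell/z^2$.*

Indeed, Lemma 1(i),(iii) and Lemma 2(ii) bound its index after $n\ge1$ completions by $\theta_k+C\sqrt{\ell/n}$.

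Lemma 4 and (6) give
$$\sup_s\,(s\wedge T)\,\mathbb EZ_j(s)^2=o(\ell^2),\qquad\int_0^\infty e^{-\gamma s}\,\mathbb EZ_j(s)^3ds=o(\ell^2).\tag{14}$$
They also show that $\sqrt s\,Z_j(s)$ is tight over $s\le T$. This holds uniformly given $\theta_j=x\le b_j-\kappa$, and hence also unconditionally.

**Part B: Upper bound for $\pi_L$.** Work on $\mathcal E$ and before time $T\ell^2$. By (F1), every $(j,k)$-inversion at a time $s\ge\ell^{3/2}$ is of at least one of two types:

- type 1: $\Delta_{jk}\le2Z_j(s)$;
- type 2: $v_k(s)\ge\theta_k+\Delta_{jk}/2$.

By (F2), type 2 inversions last at most $C\ell/\Delta_{jk}^2$ in total.

*Step 1: $\mathcal B=o(\ell^2)$.* We have
$$\sum_j(\theta_j-w)^+W_j=\sum_{i:\,\rho(S_i)<1}(\theta_{(i)}-\theta_{(i+1)})W_{S_i}.$$
Apply (11). Assign half of the negative drift to type 1 inversions, and divide the other half among the pairs $(j,k)$ for type 2. Times before $\ell^{3/2}$ add $O(\ell^{3/2})$.

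By (10), (12) and (14), type 1 contributes at most $Ct\sum_j\mathbb EZ_j(\delta_0t)^2=o(\ell^2)(1+t/T)$ at time $t$. Its discounted average is $o(\ell^2)$.

For type 2 and a fixed pair, the supremum is the content of a fluid queue with constant drain rate and total input $x\le C\ell/\Delta_{jk}^2$. This content is at most $t$, and its integral over time is at most $Cx^2$. The contribution is therefore at most
$$C\int_0^\infty z\min\Big\{T,\frac{\ell^2}{Tz^4}\Big\}dz=O(\ell).$$

*Step 2: Reduction to adjacent classes.* In $\mathcal A$, discard the times before $\ell^{7/4}$. Afterward, some class with reward rate at least $w$ is always nonempty. Suppose a class $k$ with $\theta_k<w$ is served, and let $j$ be the best nonempty class. The cost rate is at most $\Delta_{jk}$.

Suppose a third class $i$ lies between $j$ and $k$. Type 1 inversions then cost $o(\ell^2)$, by (10) and (14). Type 2 inversions cost at most
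$$C\ell\,\mathbb E\big[\Delta_{jk}^{-1}\mathbf 1\{0<\Delta_{ji}<\Delta_{jk}\}\big]=O(\ell).$$

Let $\mathcal C_{jkS}$ be the event that exactly the classes in $S$ rank above $j$ and that $k$ ranks immediately below $j$. It remains to bound, for each triple with $0<\alpha_S<\rho_j$, the cost of $(j,k)$-inversions on $\mathcal C_{jkS}$ at times when $S$ is empty. Write $\Delta=\Delta_{jk}$. The range $\Delta^2<\sqrt\ell/T$ costs $O(\sqrt\ell)$, so discard it too.

*Step 3: The adjacent pair.* Fix a small $\varepsilon>0$ and distinguish three cases.

**Case (a): $v_k(s)>\theta_j-\varepsilon\Delta$.** By Lemma 1, $n=N_k(s)$ satisfies $G_{k,n}(T\ell^2)>\theta_k+(1-2\varepsilon)\Delta$. Suppose $\Delta$ is below a small constant depending on $\varepsilon$. Lemma 2(ii) then implies that either $|\hat\theta_{k,n}-\theta_k|>\varepsilon\Delta$ or
$$n\le(1+O(\varepsilon))\,\frac{2\sigma_k^2(\theta_k)}{\Delta^2}\big[\log(T\Delta^2)+2\varepsilon\ell\big].$$
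The expected number of $n$ of the first kind is at most $C_\varepsilon/\Delta^2$. Service requirements are independent of the rewards, so each such $n$ takes expected time $1/\mu_k$. Larger values of $\Delta$ cost $O_\varepsilon(\ell)$ by (F2).

Multiply by $\Delta$ and integrate, using (8) and the almost-everywhere continuity of the densities. The cost is at most $(\omega_{kjS}+O(\varepsilon)+o(1))\ell^2$. The weights $\omega_{kjS}$ with $0<\alpha_S<\rho_j$ sum to $\Gamma$.

**Case (b): $\theta_k+\varepsilon\Delta<v_k(s)\le\theta_j-\varepsilon\Delta$.** Here $Z_j(s)\ge\varepsilon\Delta$. By monotonicity and (F2), the total time is at most
$$\frac{\sqrt\ell}{\Delta^2}+\frac{C_\varepsilon\ell}{\Delta^2}\,\mathbf 1\{Z_j(\sqrt\ell/\Delta^2)\ge\varepsilon\Delta\}.$$
Tightness gives $\mathbb P(Z_j(\sqrt\ell/z^2)\ge\varepsilon z)=o(1)$, uniformly over $z^2\ge\sqrt\ell/T$. Given the data of class $j$, the gap $\Delta$ has bounded density. The cost is therefore at most $o(\ell)\int_{T^{-1/2}}^Cdz/z=o(\ell^2)$.

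**Case (c): $v_k(s)\le\theta_k+\varepsilon\Delta$.** Here $v_j(s)\le\theta_j-(1-\varepsilon)\Delta$. Fix $0<M<L\lambda_j/(1-\rho_j)^+$, and then a small $\delta<1/M$.

Times $s>\delta T$ cost at most $CT\,\mathbb EZ_j(\delta T)^2=o(\ell^2)$. Times with $N_j(s)\ge\delta s$ require $\Delta\le2\xi_j(\delta s)$, and cost $O_\delta(\ell)$. At every remaining time,
$$s\le\delta T,\qquad N_j(s)<\delta s,\qquad Q_j(s)\ge(\lambda_j-2\delta)s .$$

Suppose first that $\rho_k<\alpha_S$. Class $j$ is nonempty throughout $[2\delta s/\lambda_j,s]$. By time $s$, the classes in $S\cup\{j,k\}$ receive at most $(\rho(S)+\rho_k+\delta/\mu_j+o(1))s$ service. For small $\delta$, some class $i$ below $k$ must therefore be served for time at least $cs$ in this interval. Considering the two types of $(j,i)$-inversion gives
$$0<\Delta<\Delta_{ji}\le2Z_j(2\delta s/\lambda_j)+C\sqrt{\ell/s}.$$
By (10) and (14), the cost is $o(\ell^2)$.

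Suppose instead that $\rho_k>\alpha_S$. For small $\delta$, Lemma 1(ii) and monotonicity of $h_j$ give $h_j(LQ_j(s))\ge Ms$. Hence $U_j(Ms)\ge(1-\varepsilon)\Delta$. Since $S$ is empty at time $s$,
$$J_k(s)\le s-Y_S(s)\le(\alpha_S+o(1))s .$$
As $U_j$ is nonincreasing, the total duration of the remaining times is at most
$$\frac{\alpha_S+o(1)}M\Big(1+\sum_{1\le H\le T}\mathbf 1\{U_j(H)\ge(1-\varepsilon)\Delta\}\Big).$$
Multiply by $\Delta\mathbf 1_{\mathcal C_{jkS}}$ and integrate over the parameters other than $\theta_j$, substituting $u=\theta_j-(1-\varepsilon)\Delta$ for $\theta_k$. Lemma 4(ii) bounds the cost by
$$\Big(\frac{\alpha_S\,\mu_j\,\omega_{jkS}}{M(1-\varepsilon)^2}+o(1)\Big)\ell^2 .$$
Let $M\uparrow L\lambda_j/(1-\rho_j)^+$ and $\varepsilon\downarrow0$. Summing the three cases proves
$$\operatorname{Reg}(\pi_L)\le(\Gamma+\Gamma'/L+o(1))\ell^2.\tag{15}$$

**Part C: Lower bound for every policy.** Put $t_1=2T/\ell$. We show that any family of policies with regret $O(\ell^2)$ satisfies
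$$\mathbb E\sum_j(w-\theta_j)^+\min\Big\{J_j(t_1),\frac{\ell^2}{\mu_j(w-\theta_j)^2}\Big\}\ge(\Gamma-o(1))\ell^2.\tag{16}$$
By (13), there is $t_*\in[t_1/2,t_1]$ with $\mathbb E\Phi(t_*)\le C\ell^3$. Put $H=\lfloor\delta t_*\rfloor$ for a small fixed $\delta>0$.

Fix a triple with $0<\alpha_S<\rho_k$. Condition on the parameters other than $\theta_j$. Suppose that, among these, exactly the classes in $S$ lie above $u=\theta_k$, and that $u\in(a_j,b_j)$. Put $u'=\min_{i\in S}\theta_i$, with $u'=\infty$ if $S$ is empty. If $\theta_j<u$, then $w=u$.

If $u<\theta_j<u'$, then on $\mathcal E\cap\{N_j(t_*)<H\}$ we have $\Phi(t_*)\ge c(\theta_j-u)t_*$. There are two cases:

- If $\rho_j<\alpha_S$, then $w=u$ and $W_j(t_*)\ge\rho_jt_*/2$.
- If $\rho_j>\alpha_S$, then $w=\theta_j$, and $\theta(s)\le u$ for a total time of at least $\alpha_St_*/2$.

Now $N_j(t_*)$ is a randomized stopping time for the rewards of class $j$. Given all other randomness, the time of completion $n+1$ is determined by the first $n$ rewards. By Markov's inequality, $N_j(t_*)$ satisfies the hypothesis of Lemma 3(i), except on a set of conditioning values of probability $O(\ell^{-2})$.

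Apply that lemma and then Fatou's lemma, along subsequences on which these probabilities are summable. On $\mathcal E$, we have $\mu_jJ_j(t_*)\ge(1-o(1))N_j(t_*)-C\ell^{3/2}$. The triple thus contributes at least $(\omega_{jkS}-o(1))\ell^2$. For fixed $j$, different triples concern disjoint events. This proves (16).

Finally,
$$\mathcal A\ge e^{-2/\ell}\,\mathbb E\sum_j(w-\theta_j)^+J_j(t_1).\tag{17}$$
Together with (15) for $L=\infty$, this proves the assertions about $\operatorname{Reg}^*$ and $\pi_\infty$.

**Part D: The additional loss of $\pi_L$.** Let $L<\infty$. By (15), inequality (16) applies to $\pi_L$. Fix a triple with $0<\alpha_S<\rho_j\wedge\rho_k$ and $\rho_j<1$. On $\mathcal C_{jkS}$ we have $w=\theta_j$, and these events are disjoint for different such triples. By (16) and (17), it suffices to prove, with $\Delta=\Delta_{jk}$,
$$\mathbb E\Big[\mathbf 1_{\mathcal C_{jkS}}\,\Delta\Big(J_k(t_1)-\frac{\ell^2}{\mu_k\Delta^2}\Big)^+\Big]\ge\Big(\frac{\alpha_S(1-\rho_j)}{L\rho_j}\,\omega_{jkS}-o(1)\Big)\ell^2.\tag{18}$$
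The subtraction ensures that no loss counted in (16) is counted again.

Fix small $\varepsilon,\delta,\kappa>0$, and put $u=\theta_k-\varepsilon\Delta$. Let $\mathcal C^\kappa$ be the part of $\mathcal C_{jkS}$ on which:

- $u\ge a_j+\kappa$;
- $\theta_i\le b_i-\kappa$ for $i\in S\cup\{j,k\}$;
- $\theta_i\le\theta_k-\kappa$ for every other class.

For an integer $H\le T/\ell^2$, let $\mathcal T_H$ be the event that $\mathcal C^\kappa$ holds and $n=n_j(H,u)$ satisfies
$$n\le HT^{-\delta},\qquad(\theta_j-u)^2\ell^2n\ge1 .$$
On this event, $H\ge T^\delta$ and $\Delta\ge1/(2\ell\sqrt n)$. Lemma 2(iv) gives $n(u-\bar X_{j,n})_+^2\ge c_\delta\ell$ for large $T$. Since rewards are bounded, $n\ge c_\delta\ell$. Using $u\ge a_j+\kappa$ in case $\bar X_{j,n}<a_j$, we find $\eta=\eta(\delta,\kappa)>0$ with
$$u-\hat\theta_{j,n}\ge3\eta\sqrt{\ell/n}.\tag{19}$$

Define
$$s_0=\frac n{2\mu_j},\qquad s_1=\ell^3n,\qquad t_H=\frac{(1-\varepsilon)(1-\rho_j)}{L\lambda_j}H .$$
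Let $\mathcal G$ be the event that $\mathcal Q(\sqrt\ell)$ holds and, for all $i\in S\cup\{k\}$,
$$Z_i(s_0)<\min\{\eta\sqrt{\ell/n},\ \kappa/2\},\qquad Z_i(s_1)<\varepsilon\Delta/2 .$$
Condition on all parameters and on the rewards of class $j$. On $\mathcal T_H$, we have $\sqrt\ell\le s_0\le s_1\le T$ for large $T$. Each threshold above, multiplied by the square root of its time argument, is at least a constant times $\sqrt\ell$. By tightness, $\mathcal G$ has conditional probability $1-o(1)$, uniformly.

We claim that on $\mathcal T_H\cap\mathcal G$, class $j$ completes at most $n$ services by time $t_H$. It cannot reach $n$ completions before $s_0$. From $s_0$ onward, the overloaded set $S\cup\{k\}$ is nonempty. By (F1), its largest index exceeds $\theta_k-\eta\sqrt{\ell/n}$, and from $s_1$ onward it exceeds $\theta_k-\varepsilon\Delta/2$. Suppose that $N_j(s)=n$.

- If $s\le s_1$, then $LQ_j(s)\le C\ell^3n$. Lemma 2(ii), with its parameter chosen small relative to $\eta^2$, gives $G_{j,n}(C\ell^3n)\le\hat\theta_{j,n}+\eta\sqrt{\ell/n}$. Lemma 1 and (19) then give $v_j(s)\le u-\eta\sqrt{\ell/n}$.
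- If $s_1<s\le t_H$, then $LQ_j(s)\le(1-\varepsilon/2)(1-\rho_j)H$. Lemma 1 gives $v_j(s)\le u+C_\varepsilon e^{-c_\varepsilon H}\le\theta_k-\varepsilon\Delta/2$.

In both cases another nonempty class has a strictly larger index. This proves the claim, and hence $J_j(t_H)=o(t_H)$.

After time $s_0=o(t_H)$, the server never idles and the largest index exceeds $\theta_k-\kappa/2$. By (F2), on $\mathcal E$ the classes below $k$ then receive only $O_\kappa(\ell)$ service. The classes in $S$ receive at most $(\rho(S)+o(1))t_H$ by time $t_H$. Since $t_H\le t_1$, on $\mathcal T_H\cap\mathcal G\cap\mathcal E$ we obtain
$$J_k(t_1)\ge yH,\qquad y=\frac{(1-\varepsilon)^2\alpha_S(1-\rho_j)}{L\lambda_j}.$$

On $\mathcal T_H$, we also have $\ell^2/(\mu_k\Delta^2)\le C\ell^4HT^{-\delta}\le y(H-1)$. Summing over the disjoint intervals $(y(H-1),yH]$ shows that the left side of (18) is at least
$$(1-o(1))\,y\sum_{H\le T/\ell^2}\mathbb E[\Delta\mathbf 1_{\mathcal T_H}]-o(1).$$

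Integrate over the parameters other than $\theta_j$, substituting $u=\theta_j-(1+\varepsilon)\Delta$ for $\theta_k$. By Lemma 4(ii), the horizons in $(T/\ell^2,T]$ have vanishing $\nu_T$-mass. Lemma 4(ii),(iv) therefore gives
$$\liminf\ \ell^{-2}\sum_{H\le T/\ell^2}\mathbb E[\Delta\mathbf 1_{\mathcal T_H}]\ge\frac{\mu_j\,\omega^\kappa_{jkS}-C\delta}{(1+\varepsilon)^2}.$$
Here $\omega^\kappa_{jkS}$ is the integral defining $\omega_{jkS}$, with the three restrictions in $\mathcal C^\kappa$ imposed at $u=\theta_j=\theta_k=x$. It increases to $\omega_{jkS}$ as $\kappa\downarrow0$. Letting $\delta,\kappa,\varepsilon\downarrow0$ proves (18). □

### Proof of Corollary 1

Let $j$ be a class of smallest load. The other classes have total load above one. List them in any order, let $k$ be the first at which the cumulative load exceeds one, and let $S$ contain its predecessors. Then $0<\alpha_S<\rho_k$. The common interior point gives $\omega_{jkS}>0$, so $\Gamma>0$.

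Each term of $\Gamma'$ is a term of $\Gamma$ multiplied by a number below one. Thus $\Gamma'<\Gamma$, and the limits follow from Theorem 2.

If $K=2$, then $S$ is empty and $\alpha_S=1$. The condition $\alpha_S<\rho_j$ forces $(1-\rho_j)^+=0$, so $\Gamma'=0$.

If all loads equal $r<1$, both sums in (2) run over the triples with $|S|=\lfloor1/r\rfloor$. Every multiplier equals $(1-r)(1/r-\lfloor1/r\rfloor)$.

For sharpness, take three classes with unit service rates, Bernoulli rewards, and loads
$$\rho_1=1-\varepsilon,\qquad\rho_2=\rho_3=\varepsilon+\varepsilon^2 .$$
Let $\theta_2$ and $\theta_3$ be uniform on $[1/4,1/2]$, and let $\theta_1$ be uniform on $[1/2-\varepsilon,3/4]$. All hypotheses hold for small $\varepsilon>0$. The two triples with $S=\{1\}$ have weights bounded away from zero, and their multiplier in $\Gamma'$ is $(1-\varepsilon-\varepsilon^2)/(1+\varepsilon)$. Every other triple in $\Gamma$ has $k=1$ and weight $O(\varepsilon)$. Hence $\Gamma'/\Gamma\to1$ as $\varepsilon\downarrow0$. □
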